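# A SHORT PROOF OF THE CONVERGENCE OF GUARD-ZONE LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract** — Pathak and Pal stated a convergence theorem for a self-supervised algorithm which learns class parameters from the samples falling inside an ellipsoidal guard zone. Their argument relies on two theorems of multidimensional stochastic approximation, and it does not account for the motion of the vector being tracked.

The present paper proves the theorem directly from one averaging identity, quoting only Doob's theorem on square-integrable martingales. The mean-square error is shown to tend to zero. A separate argument then removes the mixture model in which the theorem was formulated.

Learning  Guard zone  Mislabelled samples  Convergence  Martingale

## 1. INTRODUCTION

This work concerns the vowel recognition system of Pal et al.$^{(1)}$ and its analysis by Pathak and Pal.$^{(2)}$ The system labels its own training samples. To limit the damage done by wrong labels, it uses a sample only if the sample lies in an ellipsoid built from the current means and variances.

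The main result of Ref. (2), its Theorem 1, says that the estimates track a time-dependent mixture of the true class moments. The argument there verifies seven conditions in order to apply results of Schmetterer.$^{(3)}$ Its error recursion, however, leaves out the change in the mixture from one stage to the next. The same authors have studied related learning rules,$^{(4,5)}$ but we know of no other proof of this theorem.

Our proof rests on two observations. First, once a convergent martingale is subtracted, every update is a convex combination. Second, the mixture has finitely many possible values and its jumps tend to zero, so it is eventually constant. Subtracting the accumulated noise is a standard device.$^{(6,7)}$

The mixture weights are treated as numbers in Ref. (2), although the formula given for them involves the sample point. We therefore add a second theorem which allows this dependence. Its proof follows the pattern of the analyses of online $k$-means by MacQueen$^{(8)}$ and Dasgupta et al.,$^{(9)}$ and ends with an argument familiar from gradient methods.$^{(10)}$ It uses tangent planes as in Bregman clustering,$^{(11)}$ and its potential function has the form of a power-entropy score.$^{(12)}$ The second theorem is not needed for the first.

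## 2. THE RECOGNITION SYSTEM

There are $m$ classes in $\mathbb R^N$, with densities $g_1,\dots,g_m$ and prior probabilities $\pi_1,\dots,\pi_m$. Put

$$f(x)=(x_1,\dots,x_N,x_1^2,\dots,x_N^2),\qquad \theta^{(j)}=\int f(x)g_j(x)\,dx .$$

We fix an arbitrary label $k$ and omit it from the notation where possible.

### 2.1. *The decision rule*

For $\theta=(\mu_1,\dots,\mu_N,c_1,\dots,c_N)$, the variances are $s_n=s_n(\theta)=c_n-\mu_n^2$. Let $\Theta$ be the open set on which they are all positive. Write $\rho=\lambda^{-2}$, where $\lambda>0$ is the zone-controlling parameter. The supervisor accepts a sample if it belongs to the guard zone

$$G(\theta)=\{x:Q_\theta(x)\le\rho\},\qquad Q_\theta(x)=\sum_{n=1}^N\frac{(x_n-\mu_n)^2}{s_n}. \tag{1}$$

### 2.2. *Iterative algorithm for parameter estimation*

Let $X_t$ be the $t$th sample labelled $k$, and let $G_t=G(\hat\theta_t)$. The algorithm is

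$$\hat\theta_{t+1}=(1-a_t)\hat\theta_t+a_tf(X_{t+1}),\qquad a_t=\frac{\mathbf 1\{X_{t+1}\in G_t\}}{t+1}. \tag{2}$$

This is the recursion (B.2)–(B.3) analysed in Ref. (2). Equation (4b) of that paper prints the second moment as a sum, but its theorem requires the averaged form used here.

The one-sample initialization of Ref. (2) has zero variances and gives no usable zone. We therefore start at any time $t_0\ge1$, from any square-integrable $\hat\theta_{t_0}\in\Theta$ independent of the later samples. Each $s_n$ is concave and vanishes at $f(x)$, so

$$s_n\big((1-a)\theta+af(x)\big)\ge s_n(\theta)/2\qquad(\theta\in\Theta,\ 0\le a\le\tfrac12). \tag{3}$$

The estimates thus remain in $\Theta$.

### 2.3. *A model for mislabelled training samples*

We use the model of Ref. (2), which goes back to Chittineni.$^{(13)}$ A member of class $j$ receives the label $k$ with probability $\alpha_{kj}$, independently of its features. The $X_t$ are independent copies of a vector $X$ with density

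$$g=\sum_j w_jg_j,\qquad w_j=\alpha_{kj}\pi_j\Big/\sum_i\alpha_{ki}\pi_i .$$

Define

$$p(\theta)=P[X\in G(\theta)],\qquad T(\theta)=E[f(X)\mid X\in G(\theta)],$$

with $T=0$ where $p=0$. Put $p_t=p(\hat\theta_t)$ and $\bar\theta_t=T(\hat\theta_t)$, and let $\mathcal F_t$ denote the history up to time $t$.

The *mixture model* of Ref. (2) says that the density of an accepted sample is

$$\frac{g\,\mathbf 1_{G_t}}{p_t}=\sum_j\beta_j(t+1)\,g_j\quad\text{a.e.}, \tag{4}$$

for numbers $\beta_j(t+1)\ge0$, which may depend on the history. In that case

$$\bar\theta_t=\sum_j\beta_j(t+1)\,\theta^{(j)}, \tag{5}$$

which is the vector denoted there by $\bar\theta_{k(t)}$. Appendix A gives the details.

## 3. CONVERGENCE OF THE SYSTEM

The conditions of Ref. (2) are, for a constant $\delta>0$:

(C1) $p_t>\delta$ for all $t\ge t_0$;

(C2) every feature has a finite fourth moment in every class.

**Theorem 1.** Assume (C2). Let $\Lambda$ be an event on which (C1) holds and (4) holds for all $t\ge t_0$. Then, as $t\to\infty$,

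(a) $\hat\theta_t-\bar\theta_t\to0$ almost surely on $\Lambda$;

(b) $E\big[\|\hat\theta_t-\bar\theta_t\|^2\,\mathbf 1_\Lambda\big]\to0$.

The case $P(\Lambda)=1$ gives Theorem 1 of Ref. (2), and identifies the limit in its part (b). Nothing is assumed about the convergence of the weights or their rate of change.

**Corollary 1.1.** If in addition $\beta_j(t)\to\beta_j$ on $\Lambda$ for each $j$, then $\hat\theta_t\to\sum_j\beta_j\theta^{(j)}$ almost surely on $\Lambda$. If $\beta_k=1$ and the other limits vanish, the estimated means and variances converge there to their true values.

This follows at once from (5) and the continuity of the $s_n$.

**Theorem 2.** Assume (C2). Conclusions (a) and (b), with $\bar\theta_t=T(\hat\theta_t)$, hold for every event $\Lambda$ on which (C1) holds, whether or not (4) is satisfied.

Both theorems are proved in Appendix B.

## 4. DISCUSSION

Equation (B.5) of Ref. (2), the recursion for $\hat\theta_t-\bar\theta_t$, lacks the term $\bar\theta_{t-1}-\bar\theta_t$. Moment bounds alone cannot dispose of this term. For example, if bounded independent samples with means $(-1)^t$ are always accepted, their running average tends to zero and does not track their means. Lemma 2 below supplies the property of guard zones which excludes such behaviour.

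We state the theorems on events because an unlucky run of nearly equal samples can make the zone very small. The event in Theorem 1 can have probability close to one. Suppose that $w_k>\delta$, that the support of $g_k$ lies in the interior of $G(\theta^{(k)})$, and that the other supports do not meet $G(\theta^{(k)})$. The same is then true of $G(\theta)$ for all $\theta$ within some distance $r$ of $\theta^{(k)}$. Start within $r/2$ of $\theta^{(k)}$. In the notation of Lemma 1, induction in (B.1) gives $\|\hat\theta_t-M_t-\theta^{(k)}\|\le r/2$ for all $t$ whenever $M^*\le r/2$. So (C1) and (4) hold throughout, with $\beta_k=1$, with probability at least $1-16B/(r^2t_0)$.

When the zone cuts through a class, the moments in (5) must be truncated, as they are in Theorem 2. Take a single standard normal class with $N=1$. On the event that $\hat\theta_t$ tends to the true value $(0,1)$ we have $\inf_t p_t>0$. If this event had positive probability, Theorem 2 and the continuity of $T$ would give $T(0,1)=(0,1)$. This is impossible, since $E[X^2\mid X^2\le\rho]<1$.

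## 5. SUMMARY

As long as the acceptance probability stays bounded away from zero, the guard-zone estimates track the moments of the accepted samples, almost surely and in mean square. Under the mixture model these moments eventually stop changing, and convergence follows by averaging. Without that model, the conclusion follows from a potential function which increases on average, up to summable errors.

## APPENDIX A

*Proof of equation (5).* Since $X_{t+1}$ is independent of $\mathcal F_t$, its density given $\mathcal F_t$ and acceptance is

$$\frac{g(x)\mathbf 1_{G_t}(x)}{p_t}=\sum_j b_j(t+1,x)\,g_j(x),\qquad b_j(t+1,x)=\frac{w_j\mathbf 1_{G_t}(x)}{p_t}.$$

The integral of $f$ against this density is $\bar\theta_t$. Multiplying (4) by $f$ and integrating therefore gives (5). ∎

*Note.* The $b_j$ are the weights defined in equation (6f) of Ref. (2). They already contain the normalizing factor, which its equation (6d) repeats. Treating them as numbers, as the theorem and proof there do, gives (4) and the setting of Theorem 1. If their dependence on $x$ is retained, they must stay under the integral sign. The tracked vector is then $\sum_j\int b_jfg_j\,dx=T(\hat\theta_t)$, as in Theorem 2.

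## APPENDIX B

We quote the following standard result.$^{(14)}$

*Doob's theorem.* Let $M_t$ be a martingale in $\mathbb R^d$ starting at $0$, with $v=\sum_tE\|M_{t+1}-M_t\|^2<\infty$. Then $M_t$ converges almost surely, and $E\sup_t\|M_t\|^2\le4v$.

By (C2), $B=E\|f(X)\|^2$ is finite. Put

$$M_t=\sum_{i=t_0}^{t-1}a_i\big(f(X_{i+1})-\bar\theta_i\big),\qquad M^*=\sup_t\|M_t\| .$$

Subtracting $M_{t+1}$ from (2) gives the averaging identity

$$\hat\theta_{t+1}-M_{t+1}=(1-a_t)(\hat\theta_t-M_t)+a_t(\bar\theta_t-M_t). \tag{B.1}$$

**Lemma 1.** $M_t$ converges almost surely, and $E(M^*)^2\le4B/t_0$. Wherever (C1) holds, all $\|\hat\theta_t\|$ and $\|\bar\theta_t\|$ are bounded by the square-integrable variable

$$Z=\|\hat\theta_{t_0}\|+\sqrt{B/\delta}+2M^* .$$

*Proof.* Given $\mathcal F_t$, the vector $(t+1)(M_{t+1}-M_t)$ has mean zero and mean square $\int_{G_t}\|f\|^2g\,dx-p_t\|\bar\theta_t\|^2$. This is at most $B$, so Doob's theorem applies with $v\le B/t_0$. It is also non-negative, so $\|\bar\theta_t\|^2\le B/\delta$ under (C1). By (B.1), $\hat\theta_t-M_t$ is a convex combination of $\hat\theta_{t_0}$ and the vectors $\bar\theta_i-M_i$ with $i<t$. Hence $\|\hat\theta_t\|\le Z$. ∎

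**Lemma 2.** The set $K_R=\{\theta\in\Theta:\|\theta\|\le R,\ p(\theta)\ge\delta\}$ is compact, and $p$ and $T$ are uniformly continuous on it. There is a constant $C_R$ such that $\|\hat\theta_{t+1}-\hat\theta_t\|\le C_R/(t+1)$ whenever $\hat\theta_t\in K_R$.

*Proof.* The boundary of an ellipsoid is a null set, so $p$ and $pT$ are continuous on $\Theta$ by dominated convergence. The zone $G(\theta)$ lies in each slab $|x_n-\mu_n|\le\sqrt{\rho s_n}$. Since $X$ has a density, all sufficiently thin slabs of this kind have probability less than $\delta$. So the $s_n$ are bounded away from zero on $K_R$, which is therefore closed and bounded. The slabs also show that the zones $G(\theta)$, $\theta\in K_R$, lie in one bounded set. With (2), this gives the bound on the steps. ∎

**Proof of Theorem 1.** Part (b) follows from (a) by dominated convergence, with bound $4Z^2$. For (a) we work on $\Lambda$, ignoring null sets.

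Let $J=\{j:\beta_j(t+1)>0\}$. Comparing the sets on which the two sides of (4) are positive gives

$$G_t\cap\{g>0\}=\bigcup_{j\in J}\{g_j>0\}$$

up to a set of Lebesgue measure zero. Thus $J$ determines $\bar\theta_t$, which can take at most $2^m$ values. By Lemma 1 each path stays in some $K_R$, and then $\bar\theta_{t+1}-\bar\theta_t\to0$ by Lemma 2. Hence $\bar\theta_t$ is eventually constant, and $\bar\theta_t-M_t$ has a limit $z$.

The series $\sum_t\big(a_t-p_t/(t+1)\big)$ converges by Doob's theorem, so $\sum_ta_t=\infty$ by (C1). Put $d_t=\|\hat\theta_t-M_t-z\|$ and let $\varepsilon>0$. For all large $t$, (B.1) gives

$$d_{t+1}-\varepsilon\le(1-a_t)(d_t-\varepsilon).$$

Since $\sum_ta_t=\infty$, iteration yields $\limsup d_t\le\varepsilon$. So $\hat\theta_t-M_t$ also tends to $z$, and $\hat\theta_t-\bar\theta_t\to0$. ∎

The rest of this appendix is needed only for Theorem 2. Put

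$$h(\theta)=\int_{G(\theta)}(f(x)-\theta)\,g(x)\,dx=p(\theta)\big(T(\theta)-\theta\big),$$

so that $E[\hat\theta_{t+1}-\hat\theta_t\mid\mathcal F_t]=h(\hat\theta_t)/(t+1)$. Every segment traced by one step from $K_R$ lies in

$$K_R^+=\{(1-a)\theta+af(x):\theta\in K_R,\ x\in G(\theta),\ 0\le a\le\tfrac12\}.$$

This is a compact subset of $\Theta$, by Lemma 2 and (3).

**Lemma 3.** There is a continuous function $V$ on $\Theta$ with the following property. For each $R$ there are constants $\gamma>0$ and $C$ such that, on $\{\hat\theta_t\in K_R\}$,

$$E\big[V(\hat\theta_{t+1})-V(\hat\theta_t)\mid\mathcal F_t\big]\ge\frac{\gamma\|h(\hat\theta_t)\|^2}{t+1}-\frac{C}{(t+1)^2}. \tag{B.2}$$

*Proof.* Let $L(\theta)=-\sum_n\log s_n$. Its second derivative in a direction $(u,v)\ne0$ is

$$\sum_n\left[\frac{(v_n-2\mu_nu_n)^2}{s_n^2}+\frac{2u_n^2}{s_n}\right]>0 .$$

Direct differentiation also gives

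$$\nabla L(\theta)\cdot(f(x)-\theta)=-\sum_n\frac{(x_n-\mu_n)^2-s_n}{s_n}=N-Q_\theta(x). \tag{B.3}$$

*Case $\rho\le N$.* Take $V=L$. By convexity and (B.3), the left side of (B.2), multiplied by $t+1$, is at least

$$\int_{G(\theta)}(N-Q_\theta)\,g\,dx\ \ge\ E\big[(\rho-Q_\theta(X))^+\big],\qquad\theta=\hat\theta_t .$$

The last expression is continuous in $\theta$. It is positive on $K_R$, because there the interior of the zone has probability at least $\delta$. As $K_R$ is compact and $h$ is bounded on it, (B.2) follows.

*Case $\rho>N$.* The function $\psi=\exp\big(L/(\rho-N)\big)$ has a positive definite Hessian $H$, because $L$ does. By (B.3), its tangent plane at $\theta$, evaluated at $f(x)$, is

$$\ell(\theta,x)=\psi(\theta)+\nabla\psi(\theta)\cdot(f(x)-\theta)=\psi(\theta)\,\frac{\rho-Q_\theta(x)}{\rho-N}.$$

So $\ell(\theta,x)\ge0$ exactly when $x\in G(\theta)$, and $\nabla_\theta\ell=H(\theta)(f(x)-\theta)$. Take $V(\theta)=E[\ell(\theta,X)^+]$, which is continuous. For $\theta=\hat\theta_t\in K_R$ and $\Delta=\hat\theta_{t+1}-\hat\theta_t$,

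$$V(\theta+\Delta)-V(\theta)\ \ge\int_{G(\theta)}\big[\ell(\theta+\Delta,x)-\ell(\theta,x)\big]g(x)\,dx\ \ge\ \Delta\cdot H(\theta)h(\theta)-C'\|\Delta\|^2 .$$

The second inequality is Taylor's formula, since the second $\theta$-derivatives of $\ell$ are bounded for parameters in $K_R^+$ and $x$ in a bounded set. Now take conditional expectations. We have $\|\Delta\|\le C_R/(t+1)$, and the eigenvalues of $H$ have a positive lower bound $\gamma$ on $K_R$. This gives (B.2). ∎

**Proof of Theorem 2.** Fix an integer $R$, and let $\tau\le\infty$ be the first $t\ge t_0$ with $\hat\theta_t\notin K_R$. Multiply (B.2) by $\mathbf 1\{t<\tau\}$, take expectations and sum over $t$. The partial sums on the left telescope and are at most $2\max_{K_R^+}|V|$. Hence

$$\sum_t\frac{\|h(\hat\theta_t)\|^2}{t+1}<\infty\quad\text{almost surely on }\{\tau=\infty\}. \tag{B.4}$$

Take such a path, and let $\varepsilon>0$. By Lemma 2, $\|\hat\theta_i-\hat\theta_t\|\le C_R\eta$ for $t\le i\le(1+\eta)t$. By uniform continuity we can choose $\eta>0$, independent of $t$, so that $\|h(\hat\theta_i)-h(\hat\theta_t)\|\le\varepsilon$ for these $i$. If $\|h(\hat\theta_t)\|\ge2\varepsilon$, these indices contribute at least $\varepsilon^2\eta/(2+\eta)$ to (B.4). The tails of a convergent series tend to zero, so this happens for only finitely many $t$. Therefore

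$$\|\hat\theta_t-\bar\theta_t\|\le\|h(\hat\theta_t)\|/\delta\to0 .$$

By Lemma 1, almost every path in $\Lambda$ has $\tau=\infty$ for some integer $R$. This proves (a), and (b) follows by dominated convergence as before. ∎
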